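\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\SK}{\mathrm{SK}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\begin{document}

\title[Superconcentration and temperature]{Superconcentration and temperature. Gaussian spin glasses with a prescribed fluctuation exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Semigroup methods bound the variance of the Sherrington--Kirkpatrick (SK) free energy by a constant at high temperature, and by a multiple of $n/\log n$ at any positive temperature. They apply to every stationary Gaussian Hamiltonian of variance $n$ on $\{-1,1\}^n$ whose covariance is nonnegative and stochastically dominated by the SK covariance. We show that, in this class and below the SK critical temperature, the variance of the free energy can be given any order between $1$ and $n/\log n$, independently on finitely many disjoint compact sets of temperatures, zero included. In particular, it can be of order $n/\log n$ in a window of temperatures and bounded for the ground state. We also determine all the functions of the temperature which are fluctuation exponents in this class.
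\end{abstract}

\maketitle

\section{Introduction}

One of the first examples of Chatterjee's superconcentration phenomenon \cite{C1,C2} is the free energy of the Sherrington--Kirkpatrick (SK) model. Tanguy \cite{Tan} recast the argument as an inverse, integrated, curvature inequality. It bounds the variance by a constant at high temperature and by a multiple of $n/\log n$ at any positive temperature. He also proposed to pass from high temperature to the ground state. In this note we find how far such results can be improved, as regards the order in $n$ and the range of temperatures, within a natural class of Hamiltonians to which the proofs apply.

Given a centered Gaussian field $H$ on $\{-1,1\}^n$ with covariance $M$, set
\[
F_\beta(H)=\frac1\beta\log\sum_\sigma e^{\beta H(\sigma)}\quad(0<\beta<\infty),\qquad F_\infty(H)=\max_\sigma H(\sigma).
\]
We call $H$ \emph{stationary} if $M(\sigma,\sigma')$ depends only on $(\sigma_i\sigma_i')_{i\le n}$. The mean Gibbs measure is then uniform at every temperature. We regard $M$ as a random variable by drawing $\sigma,\sigma'$ independently and uniformly. With the normalization of \cite{Tan}, the covariance and the critical inverse temperature of the SK model are
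\[
M_{\SK}(\sigma,\sigma')=\frac1n\Big(\sum_{i=1}^n\sigma_i\sigma_i'\Big)^2,\qquad \beta_c=\frac1{\sqrt2}.
\]

\begin{defn}
Let $\cC_n$ be the class of stationary centered Gaussian fields on $\{-1,1\}^n$ such that $M\ge0$, $M(\sigma,\sigma)=n$, and
\begin{equation}\label{eq.dom}
\PP(M\ge t)\le\PP(M_{\SK}\ge t),\qquad t\in\R.
\end{equation}
\end{defn}

This class contains the SK model and the Random Energy Model (REM). Its definition includes everything that the variance bounds of \cite[Propositions 4.5 and 4.6]{Tan} use about the SK model. Known inequalities give the following statement, whose short proof is recalled in section two.

\begin{prop}[Chatterjee, Chen, Schertzer]\label{prop.upper}
Let $n\ge2$ and $H\in\cC_n$. Then
\begin{enumerate}
\item $\Var F_\beta(H)\le-\frac1{2\beta^2}\log(1-2\beta^2)$ for $\beta<\beta_c$,
\item $\Var F_\beta(H)\le2\log(n+1)$ for $\beta\le\beta_c$,
\item $\Var F_\beta(H)\le C\log(2+\beta)\,n/\log n$ for $\beta<\infty$, with $C$ universal.
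\end{enumerate}
\end{prop}

Our main result says that, beyond $\beta_c$, all orders between $1$ and $n/\log n$ occur, and that they can be chosen freely at different temperatures. The interval $(0,\infty]$ carries its usual order topology.

\begin{thm}\label{thm.main}
For $j=1,\dots,s$, let $K_j\subset U_j\subset(\beta_c,\infty]$, with $K_j$ compact and $U_j$ open. There are $c,C,n_0>0$, depending only on these sets, with the following property. For all $n\ge n_0$ and all $m_1,\dots,m_s\in[1,n/\log n]$, there is $H\in\cC_n$ such that, for every $\beta\in(0,\infty]$,
\[
c\sum_{j=1}^s m_j\one_{K_j}(\beta)\le\Var F_\beta(H)\le C\Big(1+\sum_{j=1}^s m_j\one_{U_j}(\beta)\Big).
\]
\end{thm}

\begin{rem}
Take $s=1$ and $m_1=n/\log n$.
\begin{enumerate}
\item For each fixed $\beta\in(\beta_c,\infty)$, the supremum of $\Var F_\beta$ over $\cC_n$ is of order $n/\log n$. So, for this class, the order in $n$ in \cite[Proposition 4.6]{Tan} is optimal. The range $\beta<1/2$ of \cite[Proposition 4.5]{Tan} extends to $\beta<\beta_c$, and to no $\beta>\beta_c$.

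\item The variance can be bounded for all $\beta\le100$ and of order $n/\log n$ for the ground state. This limits any passage from high to zero temperature. (The bound $(\log n)^2$ for the ground state, in the remark after Proposition 4.5 of the arXiv version of \cite{Tan}, uses $|F_\beta-F_\infty|\le\beta^{-1}\log n$. On the cube, $\log n$ has to be replaced by $\log2^n$.)

\item The variance can be of order $n/\log n$ for $\beta\in[2,3]$ and bounded for all $\beta\notin(1.99,3.01)$, including $\beta=\infty$. Thus cooling a stationary system can reduce the variance from almost linear to bounded.
\end{enumerate}
\end{rem}

As a consequence, we can list the possible fluctuation exponents.

\begin{thm}\label{thm.exp}
For a function $\theta:(0,\infty]\to\R$, the following are equivalent.
\begin{enumerate}
\item There is a sequence $H_n\in\cC_n$ such that, for every $\beta\in(0,\infty]$,
\[
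1+\Var F_\beta(H_n)=n^{\theta(\beta)+o(1)}\quad\text{as }n\to\infty.
\]
\item The function $\theta$ takes its values in $[0,1]$, vanishes on $(0,\beta_c]$, and is a pointwise limit of a sequence of continuous functions.
\end{enumerate}
\end{thm}

For instance, $\theta$ can be the indicator of a point, or of a Cantor set, in $(\beta_c,\infty)$.

For the SK model itself much more is known. The fluctuations are of order one for $\beta<\beta_c$ \cite{ALR}, and the variance is of order $\log n$ at $\beta_c$ \cite{DH}. For $\beta_c<\beta\le\infty$, Aronow and Lopatto \cite{AL} place it between the orders $n^{4/15}$ and $n^{7/15}$, and the preprint \cite{OAI} obtains the order $n^{1/3}$ for finite $\beta>\beta_c$. By Theorem \ref{thm.main}, any such gain of a power of $n$ has to use more than the properties which define $\cC_n$.

Our examples are sums of REMs indexed by subsets of the spins. They have the form of Derrida's generalized REM \cite{Der}, in the nonhierarchical version of Bolthausen and Kistler \cite{BK}, but with a number of terms which grows with $n$. The order $n/\log n$ alone is easy to reach at low enough temperature: add independent REMs on blocks of about $\log n$ spins, as in the block model of \cite{PM}. The work lies in starting these fluctuations at any point beyond $\beta_c$ and, above all, in stopping them again. Systems which unfreeze upon cooling are known in physics \cite{SS,CL}, but these models have inequivalent spin states, which stationarity forbids. We use instead the familiar fact that a frozen level of a hierarchy imposes its own effective temperature on the levels above it \cite{Der,Ru}. For a REM, this effective temperature stays constant after freezing. We build a level for which it rises sharply.

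Section two collects the tools. Section three constructs this level, which we call a gate. The two theorems are proved in section four.

\section{Framework and tools}

\subsection{Stationary models}

A \emph{model} is a stationary centered Gaussian field $H$ on some cube $\{-1,1\}^d$, with covariance $M_H\ge0$. We allow the trivial model, for which $d=0$ and $H=0$. Write
\[
d(H)=d,\qquad v(H)=M_H(\sigma,\sigma),\qquad \cE_H(\lambda)=4^{-d}\sum_{\sigma,\sigma'}e^{\lambda M_H(\sigma,\sigma')}\quad(\lambda\ge0).
\]
The function $\cE_H$ is nondecreasing, and $Z_\beta=\sum_\sigma e^{\beta H(\sigma)}$ satisfies $\E Z_\beta^2/(\E Z_\beta)^2=\cE_H(\beta^2)$. A REM is a model whose values are independent.

The free energy is a convex and $\sqrt{v(H)}$-Lipschitz function of a standard Gaussian vector. Since $0\le F_\beta-F_\infty\le d\log2/\beta$, the map $\beta\mapsto\Var F_\beta(H)$ is continuous on $(0,\infty]$.

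Two models $X$ and $Y$ can be combined in two ways:
\[
(X\oplus Y)(\tau,\sigma)=X(\tau)+Y(\sigma),\qquad (X\triangleright Y)(\tau,\sigma)=X(\tau)+Y_\tau(\sigma).
\]
Here $X$, $Y$ and the copies $Y_\tau$ of $Y$ are all independent. Both fields are models, with covariances $M_X+M_Y$ and $M_X+\one_{\{\tau=\tau'\}}M_Y$. Hence
\begin{equation}\label{eq.ops}
\cE_{X\triangleright Y}\le\cE_{X\oplus Y}=\cE_X\cE_Y,\qquad \Var F_\beta(X\oplus Y)=\Var F_\beta(X)+\Var F_\beta(Y).
\end{equation}

\subsection{Convexity of the Laplace transform}

Let $F$ be a convex Lipschitz function of a standard Gaussian vector, and let $\Lambda(y)=\log\E e^{yF}$. A theorem of Chen \cite[Theorem 1]{Chen} states that $\Phi(y)=\Lambda(y)/y$, with $\Phi(0)=\E F$, is convex on $\R$. Its use for variance bounds, and in particular \eqref{eq.second} below, is taken from Schertzer \cite[Proposition 5]{Sch}.

\begin{lem}[Chen, Schertzer]\label{lem.chen}
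For $y>0$, set $\Delta(y)=\Lambda(2y)-2\Lambda(y)$. Then
\[
\Lambda''(y)\ge\Var F,\qquad y^2\Var F\le\Delta(y),\qquad 0\le\Lambda(y)-y\E F\le\tfrac12\Delta(y).
\]
In particular, for every model $H$,
\begin{equation}\label{eq.second}
\Var F_\beta(H)\le a^{-2}\log\cE_H(a^2),\qquad 0<\beta\le a<\infty.
\end{equation}
\end{lem}

\begin{proof}
We have $\Lambda''=2\Phi'+y\Phi''\ge2\Phi'(0)=\Var F$. The second inequality follows, because $\Delta$ is a second difference of $\Lambda$. The third one reads $0\le\Phi(y)-\Phi(0)\le\Phi(2y)-\Phi(y)$. For \eqref{eq.second}, take $y=\beta$ and recall that $\lambda^{-1}\log\cE_H(\lambda)$ is nondecreasing.
\end{proof}

\subsection{Semigroup interpolation}

Let $(P_t)_{t\ge0}$ be the Ornstein--Uhlenbeck semigroup and $I(t)=\E|\nabla P_tF|^2=e^{-2t}\E|P_t\nabla F|^2$. We use three classical facts (cf. \cite{BGL,Tan}): $\Var F=2\int_0^\infty I(t)\,dt$, the function $I$ is log-convex, and $\|P_th\|_2\le\|h\|_{1+e^{-2t}}$. The next lemma is a block version of Talagrand's $L^1$--$L^2$ inequality \cite{Tal,CEL}, with the usual proof.

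\begin{lem}\label{lem.hyper}
Let a model $H$ be a sum of independent centered Gaussian fields $H_j$. Assume that $H_j$ has variance at most $u_j$, and that its covariance vanishes unless $\sigma$ and $\sigma'$ agree on a given set of $\kappa_j\ge1$ spins. Then
\[
\Var F_\beta(H)\le\sum_j\frac{2u_j}{\kappa_j\log2},\qquad 0<\beta\le\infty.
\]
\end{lem}

\begin{proof}
By continuity, assume $\beta<\infty$. Let $k_j(\sigma)\in\{-1,1\}^{\kappa_j}$ be the restriction of $\sigma$ to the $j$-th set of spins. We can write $H_j(\sigma)=\langle w_j(\sigma),g_{j,k_j(\sigma)}\rangle$, with $|w_j(\sigma)|^2\le u_j$ and independent standard Gaussian vectors $g_{j,k}$.

Let $p_{j,k}$ be the Gibbs probability of $\{k_j(\sigma)=k\}$. The gradient of $F_\beta$ with respect to $g_{j,k}$ has norm at most $\sqrt{u_j}\,p_{j,k}$. Moreover $0\le p_{j,k}\le1$, and $\E p_{j,k}=2^{-\kappa_j}$ by stationarity. Hypercontractivity gives
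\[
\sum_k\|P_tp_{j,k}\|_2^2\le2^{\kappa_j}\,2^{-2\kappa_j/(1+e^{-2t})}=2^{-\kappa_j\tanh t}.
\]
With $x=\tanh t$, we obtain $\Var F_\beta\le\sum_j2u_j\int_0^1(1+x)^{-2}2^{-\kappa_jx}dx$, which implies the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop.upper}]
By \eqref{eq.dom}, $\cE_H\le\cE_{\SK}$. If $z$ is standard Gaussian and $\lambda<1/2$, then
\[
\cE_{\SK}(\lambda)=\E\cosh^n\big(z\sqrt{2\lambda/n}\big)\le\E e^{\lambda z^2}=(1-2\lambda)^{-1/2}.
\]
Each of the $n+1$ values $j$ of $\sum_i\sigma_i\sigma'_i$ has probability at most $e^{-j^2/2n}$, so $\cE_{\SK}(1/2)\le n+1$. The first two assertions now follow from \eqref{eq.second}.

For a model, Chatterjee's inequality (cf. \cite{C2} and \cite[Proposition 4.4]{Tan}) reads
\[
I(t)\le e^{-2t}\,\E\big[M\exp(2\beta^2e^{-2t}M)\big],\qquad t\ge0.
\]
Therefore $I(t)\le Ce^{-2t}$ for $t\ge T=\log(2+3\beta)$. As $I(0)\le n$, log-convexity gives $I(t)\le Cn^{1-t/T}$ for $t\le T$. It remains to integrate.
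\end{proof}

\section{Gates}

In this section we fix $\beta_c<a<b<\infty$. The constants $c,C,N_0>0$ depend only on $a$ and $b$, and may change from line to line.

\subsection{Construction}

We start from a REM of fixed size, for which $a$ and $b$ both lie deep in the high temperature phase. In that phase the variance grows exponentially with $\beta^2$ (cf. \cite{BKL}). We need a lower bound which remains valid down to zero temperature.

\begin{lem}\label{lem.cell}
There are a REM $R$, with $q\ge1$ spins and variance $v\ge4$, and a number $\chi\in(0,1/3]$ such that
\[
\cE_R(a^2)\le e^{\chi}\qquad\text{and}\qquad\Var F_\beta(R)\ge128\,\chi\quad\text{for all }\beta\in[b,\infty].
\]
\end{lem}

\begin{proof}
Choose $v\ge4$ with $e^{(b^2-a^2)v}\ge512(b^2+1)$, and set $\chi=2^{-q}e^{a^2v}$. Then $\cE_R(a^2)\le1+\chi$, and $\chi\le1/3$ for large $q$.

Let $x_1,\dots,x_{2^q}$ be the values of $R$, and set $w=\sum_i(x_i/v-b)e^{bx_i}$. A direct computation gives
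\[
\E w=0,\qquad \E w^2=2^qe^{2b^2v}(b^2+1/v).
\]
For $b\le\beta<\infty$, Gaussian integration by parts yields
\[
\E[wF_\beta(R)]=\E\,\frac{\sum_ie^{bx_i}e^{\beta x_i}}{\sum_ie^{\beta x_i}}\ge\E\,\frac{\sum_ie^{2bx_i}}{\sum_ie^{bx_i}}.
\]
Indeed, the derivative in $\beta$ of the first ratio is the Gibbs covariance of $x$ and $e^{bx}$, which is nonnegative. By the law of large numbers and Fatou's lemma, the right-hand side is at least $\frac12e^{3b^2v/2}$ for large $q$. Fix such a $q$. By the Cauchy--Schwarz inequality,
\[
\Var F_\beta(R)\ge\frac{2^{-q}e^{b^2v}}{4(b^2+1)}\ge128\,\chi.
\]
The case $\beta=\infty$ follows by continuity.
\end{proof}

\begin{defn}
For $N\ge1$, let $\kappa=\lceil2\chi N/\log2\rceil$, so that $1\le\kappa\le N$. The \emph{gate} of size $N$, with thresholds $a<b$, is the model
\[
G_N(k,\sigma^1,\dots,\sigma^N)=\sum_{i=1}^NR_{k,i}(\sigma^i),\qquad k\in\{-1,1\}^\kappa,\quad\sigma^i\in\{-1,1\}^q,
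\]
where the $R_{k,i}$ are independent copies of $R$. We call $k$ the \emph{label} and the $N$ terms of the sum the \emph{cells}.
\end{defn}

We have $d(G_N)\le(q+1)N$, $v(G_N)=vN$, and
\begin{equation}\label{eq.gate}
\cE_{G_N}(a^2)=1+2^{-\kappa}\big(\cE_R(a^2)^N-1\big)\le1+e^{-\chi N}.
\end{equation}

\subsection{High temperature}

For $\beta\le a$, a gate placed under a model $X$ leaves the fluctuations of $X$ almost unchanged.

\begin{prop}\label{prop.open}
For every model $X$, every $N\ge1$ and $0<\beta\le a$,
\[
\Big|\sqrt{\Var F_\beta(X\triangleright G_N)}-\sqrt{\Var F_\beta(X)}\Big|\le\frac2\beta\,e^{-\chi N/2}.
\]
\end{prop}

\begin{proof}
Let $\varepsilon=e^{-\chi N}$. Let $p_\tau$ be the Gibbs weights of $X$, and let $w_\tau$ be the partition function of the copy of $G_N$ attached to $\tau$, divided by its mean. Then
\[
F_\beta(X\triangleright G_N)=F_\beta(X)+\frac1\beta\log S+\text{constant},\qquad S=\sum_\tau p_\tau w_\tau .
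\]
The $w_\tau$ are i.i.d.\ and independent of $X$. By \eqref{eq.gate} and Lemma \ref{lem.chen},
\[
\E(w_\tau-1)^2\le\varepsilon,\qquad\Var(\log w_\tau)\le\varepsilon,\qquad|\E\log w_\tau|\le\varepsilon/2.
\]
We have $(\log x)^2\le(x-1)^2+\max(0,-\log x)^2$, and the right-hand side is convex on $(0,\infty)$. Jensen's inequality therefore gives
\[
\E(\log S)^2\le\E(w_\tau-1)^2+\E(\log w_\tau)^2\le3\varepsilon.
\]
The triangle inequality in $L^2$ concludes the proof.
\end{proof}

\subsection{Low temperature}

For $\beta\ge b$ the gate is frozen. The next proof shows that $X$ is then seen at an effective inverse temperature $y\le1/4$, although it was seen at $\beta$ for all $\beta\le a$.

\begin{prop}\label{prop.closed}
Let $N\ge N_0$, and let $X$ be a model such that
\[
d(X)\le\chi N,\qquad v(X)\le N,\qquad\cE_X(1/16)\le2.
\]
Then $c\le\Var F_\beta(X\triangleright G_N)\le C$ for all $\beta\in[b,\infty]$. In particular, taking $X$ trivial, $c\le\Var F_\beta(G_N)\le C$ for these $\beta$.
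\end{prop}

\begin{proof}
Write $F=F_\beta(X\triangleright G_N)$ and $u=v(X)$. Let $\alpha=(\tau,k)$ range over the pairs made of a configuration of $X$ and a label. Their number $Q=2^{d(X)+\kappa}$ satisfies $2\chi N\le\log Q\le4\chi N$.

Summing over the spins of the cells, we get
\[
F=\frac1\beta\log\sum_\alpha e^{\beta T_\alpha},\qquad T_\alpha=X(\tau)+W_\alpha,
\]
with a maximum if $\beta=\infty$. The $W_\alpha$ are i.i.d.\ and independent of $X$, and each is a sum of $N$ independent copies of $f=F_\beta(R)$. Since $\beta\ge b$,
\begin{equation}\label{eq.sandwich}
\max_\alpha T_\alpha\le F\le\frac1b\log\sum_\alpha e^{bT_\alpha}.
\end{equation}

\smallskip\noindent\emph{Step 1: the effective temperature.}
Set
\[
\Lambda_0(y)=\log\E e^{yf},\qquad\Lambda(y)=\Lambda_0(y)+\frac{uy^2}{2N}.
\]
In law, $T_\alpha$ is a sum of $N$ independent copies of $f+z\sqrt{u/N}$, with $z$ an independent standard Gaussian variable, and $\E e^{yT_\alpha}=e^{N\Lambda(y)}$.

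We have $|f|\le\max|R|+q\log2/b$ and $u\le N$. Hence the laws of $f$ and of $f+z\sqrt{u/N}$, exponentially tilted with a parameter $y\in[0,1/4]$, have third absolute moments at most $C$. This bound is uniform in $\beta\in[b,\infty]$. Together with Lemmas \ref{lem.chen} and \ref{lem.cell}, it gives
\[
128\,\chi\le\Lambda_0''\le\Lambda''\le C\quad\text{on }[0,1/4].
\]
The function $D(y)=y\Lambda'(y)-\Lambda(y)=\int_0^yt\Lambda''(t)\,dt$ thus satisfies $D(1/4)\ge4\chi$, and $D(y)\le Cy^2$ on $[0,1/4]$. We can therefore fix $y$ such that
\[
ND(y)=\log Q,\qquad c\le y\le1/4.
\]

\smallskip\noindent\emph{Step 2: one-point estimates.}
We follow the classical argument of Bahadur and Ranga Rao \cite{BR}. Let $\widetilde\PP$ have density $e^{yT_\alpha-N\Lambda(y)}$, so that
\[
\PP(T_\alpha\ge x)=e^{N\Lambda(y)-yx}\,\widetilde\E\big[e^{-y(T_\alpha-x)}\one_{\{T_\alpha\ge x\}}\big].
\]
By the Berry--Esseen theorem, the distribution function of $T_\alpha$ under $\widetilde\PP$ is within $C/\sqrt N$ of the Gaussian one with mean $N\Lambda'(y)$ and variance $N\Lambda''(y)$.

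In particular, every unit interval has probability at most $C/\sqrt N$. Summing a geometric series, the last expectation is at most $C/\sqrt N$ for every $x$. The same argument applies to $W_\alpha$ and gives
\begin{equation}\label{eq.W}
\PP(W_\alpha\ge x)\le CN^{-1/2}e^{N\Lambda_0(y)-yx},\qquad x\in\R.
\end{equation}

Conversely, let $|x-N\Lambda'(y)|\le\sqrt N$ and $0<h\le\sqrt N$. Then $\widetilde\PP(x\le T_\alpha\le x+h)\ge(ch-C)/\sqrt N$. Taking for $h$ a large constant, we see that the expectation is at least $c/\sqrt N$.

Now set $x_0=N\Lambda'(y)-(\log N)/(2y)$, so that $N^{-1/2}e^{N\Lambda(y)-yx_0}=1/Q$. For $N\ge N_0$ we have shown that
\begin{align}
Q\,\PP(T_\alpha\ge x_0+t)&\le Ce^{-yt},\qquad t\in\R,\label{eq.up}\\
Q\,\PP(T_\alpha\ge x_0+t)&\ge ce^{-yt},\qquad 0\le t\le\sqrt N.\label{eq.low}
\end{align}

\smallskip\noindent\emph{Step 3: upper bound on the tail of $F$.}
Let $x=x_0+t$. By \eqref{eq.sandwich}, the event $F\ge x$ forces $\sum_\alpha\min(1,e^{b(T_\alpha-x)})\ge1$. Markov's inequality, \eqref{eq.up} and $y\le b/2$ give
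\begin{equation}\label{eq.Fup}
\PP(F\ge x_0+t)\le Q\int_0^\infty be^{-br}\,\PP(T_\alpha\ge x-r)\,dr\le Ce^{-yt},\qquad t\in\R.
\end{equation}

\smallskip\noindent\emph{Step 4: lower bound on the tail of $F$.}
Let $0\le t\le\sqrt N$, $x=x_0+t$, and let $\mathcal N$ be the number of $\alpha$ with $T_\alpha\ge x$. For distinct $\alpha=(\tau,k)$ and $\alpha'=(\tau',k')$, condition on $X$ and apply \eqref{eq.W} twice:
\begin{align*}
\PP(T_\alpha\ge x,\,T_{\alpha'}\ge x)&\le CN^{-1}e^{2N\Lambda_0(y)-2yx}\,\E e^{y(X(\tau)+X(\tau'))}\\
&=CN^{-1}e^{2N\Lambda(y)-2yx}\,e^{y^2M_X(\tau,\tau')}\\
&=CQ^{-2}e^{-2yt}\,e^{y^2M_X(\tau,\tau')}.
\end{align*}
Since $y^2\le1/16$, it follows that $\E\mathcal N^2\le\E\mathcal N+Ce^{-2yt}\cE_X(y^2)\le Ce^{-yt}$. By \eqref{eq.sandwich} and \eqref{eq.low},
\begin{equation}\label{eq.Flow}
\PP(F\ge x_0+t)\ge\PP(\mathcal N\ge1)\ge\frac{(\E\mathcal N)^2}{\E\mathcal N^2}\ge ce^{-yt},\qquad0\le t\le\sqrt N.
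\end{equation}

\smallskip\noindent\emph{Step 5: the variance.}
By \eqref{eq.Fup}, $\E e^{y(F-x_0)/2}\le C$. By \eqref{eq.Flow} at $t=0$, $\E e^{y(F-x_0)/4}\ge c$. Lemma \ref{lem.chen}, applied to $F-x_0$ with parameter $y/4$, gives $\Var F\le C$.

For the lower bound, \eqref{eq.Fup} provides a constant $t_1\ge0$ such that $\PP(F\ge x_0+t_1)\le1/2$. If $F'$ is an independent copy of $F$, then \eqref{eq.Flow} gives
\[
\Var F=\tfrac12\E(F-F')^2\ge\PP(F<x_0+t_1)\,\PP(F\ge x_0+t_1+1)\ge c.\qedhere
\]
\end{proof}

\begin{rem}
The SK model on $d$ spins satisfies the assumptions on $X$ as soon as $N\ge d/\chi$. By adding $O(d)$ spins, one can thus keep its fluctuations at each fixed $\beta\le a$ and make the variance bounded for all $\beta\ge b$.
\end{rem}

\section{Application to the variance of spin glasses}

\subsection{One window of temperatures}

Many small gates start the fluctuations, and one large gate stops them. Fix
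\[
\beta_c<a_1<b_1<a_2<b_2<\infty.
\]
For $i=1,2$, let $G^{(i)}_N$ be the gates with thresholds $a_i<b_i$, and let $q_i,v_i,\chi_i$ be their parameters. Fix an integer $L\ge\max\big(v_1,(q_1+1)/\chi_2\big)$. For integers $n\ge2$ and $1\le p\le n$, set
\[
\ell=\Big\lceil\frac{2\log n}{\chi_1}\Big\rceil,\qquad X=\underbrace{G^{(1)}_\ell\oplus\dots\oplus G^{(1)}_\ell}_{p\text{ copies}},\qquad Y=X\triangleright G^{(2)}_{Lp\ell}.
\]
The model $X$ has $p\ell$ cells, and $Y$ has $(L+1)p\ell$ cells.

\begin{prop}\label{prop.window}
There are $c,C,n_0>0$, depending only on the four thresholds, such that the following holds for $n\ge n_0$, $1\le p\le n$ and $\beta\in(0,\infty]$.
\begin{enumerate}
\item $\cE_X(a_1^2)\le e^{1/n}$ and $\cE_Y(a_1^2)\le e^{2/n}$.
\item $cp\,\one_{[b_1,\infty]}(\beta)\le\Var F_\beta(X)\le C\big(1+p\,\one_{(a_1,\infty]}(\beta)\big)$.
\item $cp\,\one_{[b_1,a_2]}(\beta)\le\Var F_\beta(Y)\le C\big(1+p\,\one_{(a_1,b_2)}(\beta)\big)$.
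\end{enumerate}
\end{prop}

\begin{proof}
Let $N=Lp\ell$. Both $\chi_1\ell$ and $\chi_2N$ are at least $2\log n$. The first assertion thus follows from \eqref{eq.ops} and \eqref{eq.gate}. By \eqref{eq.second}, both variances are at most $4/n$ for $\beta\le a_1$.

Next apply Lemma \ref{lem.hyper} with one term for each of the $p$ small gates and, in the case of $Y$, one more term $Y-X$. The covariance of each term vanishes unless the corresponding labels agree. Each term contributes at most $v_i/\chi_i$, so both variances are at most $Cp$ for every $\beta$.

For $\beta\ge b_1$, \eqref{eq.ops} and Proposition \ref{prop.closed} give $\Var F_\beta(X)=p\Var F_\beta(G^{(1)}_\ell)\ge cp$. For $b_1\le\beta\le a_2$, the standard deviations of $F_\beta(Y)$ and $F_\beta(X)$ differ by at most $3/n$, by Proposition \ref{prop.open}. This proves the lower bounds.

Finally, the choice of $L$ ensures that $d(X)\le\chi_2N$ and $v(X)\le N$, while $\cE_X(1/16)\le\cE_X(a_1^2)\le2$. Proposition \ref{prop.closed} gives $\Var F_\beta(Y)\le C$ for $\beta\ge b_2$.
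\end{proof}

\subsection{Several windows}

\begin{proof}[Proof of Theorem \ref{thm.main}]
Constants now depend only on the sets $K_j$ and $U_j$. We may assume that some $K_j$ is nonempty, since otherwise the REM will do, by Lemma \ref{lem.hyper}.

By compactness, each $K_j$ is covered by finitely many intervals of one of two types: $[b_1,a_2]$ with $[a_1,b_2]\subset U_j$, or $[b_1,\infty]$ with $[a_1,\infty]\subset U_j$. Here the thresholds are ordered as above. To each interval attach the model $Y$ (first type) or $X$ (second type) of Proposition \ref{prop.window}, with $p=\lceil\delta m_j\rceil$. The constant $\delta\in(0,1]$ is chosen below.

Let $S$ be the $\oplus$-sum of all these models. Let $J$ be its number of cells, $d=d(S)$ and $u=v(S)$. Let $\lambda>1/2$ be the least of the numbers $a_1^2$, and $q$ the largest number of spins of a cell. Since $m_j\le n/\log n$,
\[
J+d+u\le C(\delta n+\log n),\qquad\cE_S(\lambda)\le1+C/n,
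\]
with $C$ independent of $\delta$.

We need a lower bound for the SK model. As $\lambda>1/2$, Stirling's formula gives $\PP(\sum_i\sigma_i\sigma_i'=j)\ge cn^{-1/2}e^{-\lambda j^2/n}$ whenever $j$ has the parity of $n$ and $|j|/n$ is below a small constant. Taking the least such $j\ge\sqrt{nt}$, we find $\eta\in(0,1/2)$ such that, for large $n$,
\begin{equation}\label{eq.stirling}
\PP(M_{\SK}\ge t)\ge cn^{-1/2}e^{-\lambda t},\qquad0\le t\le\eta n.
\end{equation}
Fix $\delta$ so small that, for large $n$,
\[
d\le n/2,\qquad u\le\eta n,\qquad2^{q+1}J\le n.
\]

Set $H=S\oplus S'$, where $S'$ is a REM with $n-d$ spins and variance $n-u$. This is a model with $n$ spins and variance $n$. By Lemma \ref{lem.hyper}, $\Var F_\beta(S')\le6$ for all $\beta$. The announced variance bounds thus follow from \eqref{eq.ops} and Proposition \ref{prop.window}.

It remains to check \eqref{eq.dom} for $0<t\le n$. By construction,
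\begin{equation}\label{eq.cells}
M_S(\sigma,\sigma')=\sum_{i=1}^Ju_i\,\one\{\sigma\text{ and }\sigma'\text{ agree on }A_i\},\qquad u_i\ge4,\quad\sum_iu_i=u.
\end{equation}
The set $A_i$ consists of the spins of the $i$-th cell, the label of its gate and, for a large gate, the spins of the model $X$ above it. A gate has no more label spins than cells. By giving at most one label spin to each cell, we split the $d$ spins of $S$ into sets $B_i\subset A_i$ with $|B_i|\le q+1$.

\smallskip\noindent\emph{Case $0<t\le u$.}
Two configurations agree on the spins of $S'$ with probability $2^{d-n}\le2^{-d}\le\PP(M_S\ge t)$. Moreover $M_S$ takes no value in $(0,4)$. By Markov's inequality,
\[
\PP(M_H\ge t)\le2\,\PP(M_S\ge t)\le2\,\frac{\cE_S(\lambda)-1}{e^{\lambda\max(t,4)}-1}\le\frac Cn\,e^{-\lambda t}.
\]
For large $n$, this is smaller than the right-hand side of \eqref{eq.stirling}.

\smallskip\noindent\emph{Case $u<t\le n$.}
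Fix $\sigma$ and let $r=n-t$. If $M_H(\sigma,\sigma')\ge t$, then $\sigma'$ agrees with $\sigma$ on the spins of $S'$, and $M_S\ge u-r$. By \eqref{eq.cells}, $\sigma'$ differs from $\sigma$ on at most $r/4$ of the sets $B_i$. The number of such $\sigma'$ is at most
\[
\sum_{i\le r/4}\binom Ji2^{(q+1)i}\le\sum_{i\le r/4}\binom{2^{q+1}J}{i}\le\sum_{i\le r/4}\binom ni.
\]
The last sum counts the configurations at Hamming distance $i\le r/4$ from $\sigma$. Each of them satisfies $M_{\SK}=(n-2i)^2/n\ge n-4i\ge t$. This proves \eqref{eq.dom}, and $H\in\cC_n$.
\end{proof}

\subsection{Fluctuation exponents}

\begin{proof}[Proof of Theorem \ref{thm.exp}]
Assume (1). Then $\theta$ is the pointwise limit of the continuous functions $\log(1+\Var F_\beta(H_n))/\log n$. Poincar\'e's inequality gives $\Var F_\beta(H_n)\le n$, hence $0\le\theta\le1$. By Proposition \ref{prop.upper}(2), $\theta=0$ on $(0,\beta_c]$.

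Assume (2), and let $\theta_s$ be continuous functions converging pointwise to $\theta$ as $s\to\infty$. After truncation, they take their values in $[0,1]$. Multiply $\theta_s$ by a continuous cutoff which is $0$ on $(0,\beta_c+1/s]$ and $1$ on $[\beta_c+2/s,\infty]$. This does not change the limit.

For fixed $s$ and large $n$, apply Theorem \ref{thm.main} with
\[
K_j=\{\theta_s\ge j/s\},\qquad U_j=\{\theta_s>(j-1)/s\},\qquad m_j=n^{(j-1)/s},\qquad1\le j\le s.
\]
We obtain $H_{n,s}\in\cC_n$ and constants $c_s,C_s>0$ such that
\[
c_s\,n^{\theta_s(\beta)-2/s}\le1+\Var F_\beta(H_{n,s})\le C_s\,n^{\theta_s(\beta)},\qquad\beta\in(0,\infty].
\]
The lower bound uses $j=\lfloor s\theta_s(\beta)\rfloor$, and it is trivial when this integer is $0$. Hence there are integers $n_1<n_2<\cdots$ such that
\[
\sup_{\beta}\bigg|\frac{\log\big(1+\Var F_\beta(H_{n,s})\big)}{\log n}-\theta_s(\beta)\bigg|\le\frac3s,\qquad n\ge n_s.
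\]
Take $H_n=H_{n,s}$ for $n_s\le n<n_{s+1}$, and the SK model for $n<n_1$.
\end{proof}

\begin{rem}
\begin{enumerate}
\item Our Hamiltonians are invariant in law under spin flips, but not under permutations of the spins. The theorems do not say which exponents occur among mixed $p$-spin models.
\item At $\beta=\infty$, this note only places the supremum of the variance over $\cC_n$ between $cn/\log n$ and $n$, because the constant in Proposition \ref{prop.upper}(3) grows with $\beta$.
\end{enumerate}
\end{rem}

\end{document}
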